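\documentclass[letterpaper,10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,booktabs,algorithm,algorithmic}

\newcommand{\bbE}{\mathbb E}
\newcommand{\bbP}{\mathbb P}
\newcommand{\bbR}{\mathbb R}
\newcommand{\calN}{\mathcal N}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\sym}{\operatorname{sym}}
\newcommand{\F}{{\rm F}}
\newcommand{\Kfb}{K_{\rm fb}}
\newcommand{\Kol}{K_{\rm ol}}
\newcommand{\fin}{\hfill$\diamondsuit$}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{\bf Near-Optimal Active Excitation in Fixed-Confidence\\ Certification of Stable Linear Systems}
\author{Claude}
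\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study fixed-confidence identification of a fully observed linear system with known input matrix, standard Gaussian noise and limited input power. We ask how early an algorithm that is $(\varepsilon,\delta)$-correct for all systems can stop, in expectation, at a given stable system. This is the time needed to certify a correct nominal model. For fixed $\delta\le 1/10$ and sufficiently small $\varepsilon$, we show that it equals $\sqrt n/(\varepsilon^2K)$ up to polylogarithmic factors in the state dimension $n$, where $K$ is the value of an explicit semidefinite program. The lower bound covers all causal inputs. A second program gives the answer for open-loop inputs. The two values can differ by a factor $n^{1/4}$, and by no more. Feedback can therefore outperform, by a polynomial factor, every open-loop input designed with knowledge of the true system, even when no input can appreciably raise the smallest eigenvalue of the Gramian. Our algorithm obtains this gain by running a power iteration on the plant, along one trajectory without resets.
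\end{abstract}

\section{Introduction}

An identification experiment can end only when the data guarantee that the model is accurate. We study how the input should be chosen to reach this point quickly for the system
\begin{equation}\label{eq:lti}
\forall t\ge0,\quad x_{t+1}=Ax_t+Bu_t+w_t ,
\end{equation}
with state $x_t\in\bbR^n$, input $u_t\in\bbR^m$ and noise $w_t$. The matrix $B$ is known, and $A$ has to be determined to accuracy $\varepsilon$ in the spectral norm, with confidence $1-\delta$.

Classical input design optimizes the asymptotic information matrix \cite{GP}. Finite-time results for passive excitation \cite{SMTJR,SR,JP} and for periodic excitation \cite{WJ} single out its smallest eigenvalue. Ito and Proutiere \cite{IP} recently treated centered inputs of power $\bar u$ and deterministic horizons. For stable $A$ and small $\varepsilon$, they obtain the leading rate $(n+\log(1/\delta))/(\varepsilon^2J^*)$, with a gap of order $1+\|B\|^2\bar u$ between their bounds. Here $J^*$ is the largest attainable minimum eigenvalue of the reachability Gramian. Their algorithm approximates an oracle that knows $A$ and injects noise with the best covariance. They leave open the fixed-confidence setting, in which the algorithm decides when to stop.

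We determine the instance-specific sample complexity of that setting at moderate confidence levels. This is the least expected stopping time at $A$ among algorithms that are correct for every system. Since the infimum is taken separately for each $A$, it measures the cost of \emph{certifying} $A$ when $A$ is supplied as an untrusted nominal model. Our results assume stable $A$, standard Gaussian noise, $\delta\le1/10$, and $\varepsilon$ below a system-dependent threshold.

Theorem~\ref{thm:lower} gives a lower bound of order $\sqrt n/(\varepsilon^2\Kfb)$, up to logarithms, for arbitrary causal inputs, and of order $\sqrt n/(\varepsilon^2\Kol)$ for randomized open-loop inputs. Both $\Kfb$ and $\Kol$ are values of semidefinite programs (SDPs). Theorem~\ref{thm:upper} matches both bounds up to a factor $\log(1/\delta)\,\mathrm{polylog}(n)$. Centered inputs suffice if one accepts a further factor equal to a settling time of the system.

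The answer is not governed by $J^*$. For $A=0$, $B=I$ and $\bar u=\sqrt n$, no input raises the smallest eigenvalue of the Gramian by more than a factor $1+n^{-1/2}$, and every open-loop input needs order $n/\varepsilon^2$ samples. Centered feedback needs only $n^{3/4}/\varepsilon^2$, up to logarithms. Corollary~\ref{cor:gap} shows that this is essentially the largest possible gain. The mechanism is that data excited by the noise give noisy access to the transpose of the model error, while the input applies the model error to a chosen vector. Alternating the two amplifies an error that neither would reveal alone.

\paragraph*{Related work}
Fixed-confidence identification has been analyzed without inputs in \cite{JP}, and with inputs for a finite set of candidates in \cite{CJI}. Input design for model discrimination and for parametric faults is studied in \cite{CM,Mun}, and for smooth downstream tasks in \cite{WSJ}. To our knowledge, the dimension dependence of certification against all matrices was not known. In bandit problems, the link between identification and verifying a guess appears in \cite{Kar}, and a polynomial gain from adaptivity, obtained by a different mechanism, appears in \cite{MXJ}. The $\sqrt n$ cost of testing a Gaussian mean is classical \cite{IS}. Power iterations have been run on plants to estimate their gain \cite{WSH}, and analyzed under noise in \cite{HP}. Adaptive lower bounds for spiked matrices appear in \cite{SER}. They count matrix--vector queries, whereas our experimenter observes every direction at once.

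\paragraph*{Notation}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $\|\cdot\|_\F$ for the Frobenius norm, and $\sym X:=(X+X^\top)/2$. A standard Gaussian matrix has independent $\calN(0,1)$ entries. A matrix is stable if its eigenvalues lie in the open unit disc. We put $\ell:=\log(8n)$. The letters $c$ and $C$ denote positive universal constants.

\section{Sample Complexity Lower Bounds under Feedback Excitation}

This section defines the sample complexity, introduces the two SDPs, and states the lower bounds.

\subsection{Problem Setting}
In \eqref{eq:lti}, let $x_0=0$ and let the $w_t\sim\calN(0,I)$ be independent. An algorithm has a random seed that is independent of the noise. It chooses $u_t$ from the seed and $x_0,\dots,x_t$, stops at a stopping time $\tau$, and returns a matrix $\widehat A$. It is \emph{open-loop} if its inputs depend on the seed only; $\tau$ and $\widehat A$ may still use the data. Its excitation is \emph{centered} if $\bbE[u_t\mid x_0,\dots,x_t,u_0,\dots,u_{t-1}]=0$. We write $\bbP_{A'}$ for the law under the system matrix $A'$.

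\begin{assumption}[Power constraint]\label{ass:power}
For all $A'$ and $t$, we have $\bbE_{A'}\sum_{s<t}\|u_s\|^2\le\bar ut$. \fin
\end{assumption}

\begin{definition}[$(\varepsilon,\delta)$-correct algorithm]
An algorithm is $(\varepsilon,\delta)$-correct if it stops almost surely under every stable matrix, and $\bbP_{A'}(\tau<\infty,\ \|\widehat A-A'\|>\varepsilon)\le\delta$ for every $A'\in\bbR^{n\times n}$. \fin
\end{definition}

Let $\tau_{\rm fb}(A)$ be the infimum of $\bbE_A[\tau]$ over the $(\varepsilon,\delta)$-correct algorithms that satisfy Assumption~\ref{ass:power}. Let $\tau_{\rm ol}(A)$ be the same infimum over open-loop algorithms. We do not claim that one algorithm attains these values at all $A$. In particular, our upper bounds do not conflict with the lower bounds of \cite{IP}, where a single horizon must serve a whole ball of matrices.

\subsection{Sample Complexity Lower Bounds}
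Fix a stable $A$ with eigenvalues $\lambda_i(A)$, and define
\[
\Gamma:=\sum_{s\ge0}A^s(A^s)^\top,\qquad
\Sigma_U:=\Gamma+\sum_{s\ge0}A^sBUB^\top(A^s)^\top,\qquad
H(\omega):=(e^{{\rm i}\omega}I-A)^{-1}B .
\]
It suffices to consider $q:=4n$ frequencies. The function
\[
\phi(\omega):=\int_0^\omega\sum_{i=1}^n\frac{1-|\lambda_i(A)|^2}{|e^{{\rm i}\vartheta}-\lambda_i(A)|^2}\,d\vartheta
\]
increases from $0$ to $\pi n$ on $[0,\pi]$. For $1\le j\le q$, let $\omega_j\in(0,\pi)$ solve $\phi(\omega_j)=(j-\frac12)\pi/4$. Put
\[
F_0:=\Gamma^{1/2},\qquad F_j:=\sqrt{\bar u}\,\big[\operatorname{Re}H(\omega_j),\ \operatorname{Im}H(\omega_j)\big]\in\bbR^{n\times2m}.
\]
For $W\succeq0$, let
\[
\alpha(W):=\|F_0WF_0\|_\F,\qquad
\beta(W):=\max_{1\le j\le q}\|F_j^\top WF_j\|,\qquad
\gamma(W):=\max_{1\le j\le q}\|F_0WF_j\|_\F ,
\]
and define
\begin{equation}\label{eq:K}
\Kol:=\min_{W\succeq0,\ \tr W=1}\max\{\alpha(W),\beta(W)\},\qquad
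\Kfb:=\min_{W\succeq0,\ \tr W=1}\max\{\alpha(W),\beta(W),\gamma(W)\}.
\end{equation}
Both problems are SDPs of size polynomial in $n$ and $m$. The matrix $W$ describes the state directions on which a model error acts. The terms $\alpha$ and $\beta$ measure how visible these directions are under the noise and under a single sinusoid. The term $\gamma$ couples the two sources of excitation, and only feedback can exploit it.

\begin{theorem}[Lower bounds for stable $A$ and small $\varepsilon$]\label{thm:lower}
For every stable $A$, every $B$ and every $\bar u\ge0$, there is $\varepsilon_0>0$ such that, for all $\varepsilon\le\varepsilon_0$ and $\delta\le1/10$,
\[
\tau_{\rm fb}(A)\ge\frac{c\sqrt n}{\ell^{3/2}\varepsilon^2\Kfb},\qquad
\tau_{\rm ol}(A)\ge\frac{c\sqrt n}{\varepsilon^2\Kol}.
\]
Moreover, every $(\varepsilon,\delta)$-correct open-loop algorithm with i.i.d.\ inputs $u_t\sim\calN(0,U)$, $\tr U\le\bar u$, satisfies $\bbE_A[\tau]\ge c\sqrt n\,\|\Sigma_U^{-1}\|_\F/\varepsilon^2$. \fin
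\end{theorem}

The proof, in Appendix~\ref{app:lower}, compares $A$ with a random rank-one perturbation of $A$. Under feedback, the states depend on what has been learned about the perturbation, so the usual second-moment formula for the likelihood ratio is not available. The next proposition replaces it. Its hypotheses concern only the final Gram matrix.

\begin{proposition}[Rank-one perturbations under adaptive regressors]\label{prop:hide}
Let $z_t\in\bbR^n$ be a function of the seed and $w_0,\dots,w_{t-1}$. Put $S:=\sum_{t<T}w_tz_t^\top$, $V:=\sum_{t<T}z_tz_t^\top$ and
\[
\Lambda:=\bbE_{g,\xi}\exp\!\big(g^\top S\xi-\tfrac12\|g\|^2\xi^\top V\xi\big),
\]
where the average is over independent $g,\xi\sim\calN(0,I_n)$. Let $E_1,\dots,E_d$ be matrices with $n$ rows that depend at most on the seed. Let $p\ge\max\{2,\log d\}$ be an integer, and $\theta:=10^{-4}$. Let $\mathcal G$ be the event that
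\begin{align}
\tr(ZVZ^\top)&\le\max_j\|ZE_j\|_\F^2\quad\text{for every matrix $Z$ with $n$ columns},\label{eq:H1}\\
\max_j\tr(E_j^\top VE_j)&\le\kappa^2:=\theta^2/(np^3).\label{eq:H2}
\end{align}
Then $\bbP(\mathcal G\cap\{\Lambda<1/2\})\le1/10$. \fin
\end{proposition}

The proof is in Appendix~\ref{app:hide}. It approximates the posterior of $(g,\xi)$ by a Gaussian law whose covariance is an exact martingale.

To compare with \cite{IP}, recall that $J^*=\max_{U\succeq0,\,\tr U\le\bar u}\lambda_{\min}(\Sigma_U)$. Parseval's identity and Lemma~\ref{lem:grid} in Appendix~\ref{app:lower} give $\tr(W\Sigma_U)\le\sqrt n\,\alpha(W)+8\beta(W)$. Hence $\sqrt n/\Kfb\le\sqrt n/\Kol\le9n/J^*$. Section~\ref{sec:example} shows that each inequality can be loose by a polynomial factor.

\section{Finite-time Analysis of a Certification Algorithm}

We now give an algorithm that receives a stable nominal matrix $A$. The true matrix is $A+\Delta$, where $\Delta$ is unknown and arbitrary.

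\paragraph*{Design}
Let $K=\Kfb$. The minimax theorem applied to \eqref{eq:K} gives $P\succeq0$, $U_j\succeq0$ and $M_j\in\bbR^{2m\times n}$ such that
\begin{equation}\label{eq:dual}
\begin{gathered}
F_0PF_0+\sum_{j=1}^qF_jU_jF_j^\top+\sym\sum_{j=1}^qF_jM_jF_0\succeq KI,\\
\|P\|_\F+\sum_j\tr U_j+\sum_j\|M_j\|_\F\le1 .
\end{gathered}
\end{equation}
For the open-loop version we take $K=\Kol$, and \eqref{eq:dual} holds with $M_j=0$. Compressing each $U_j$ to the row space of $F_j$ and diagonalizing it, we write
\[
\sum_jF_jU_jF_j^\top=\sum_{i=1}^r(F_{j_i}a_i)(F_{j_i}a_i)^\top,\qquad r:=4n^2,\qquad\sum_i\|a_i\|^2\le1 .
\]
Put $c_j:=\|M_j\|_\F^{1/2}$. Let $k=O(\ell)$ be the least positive integer with $k!\ge1000\sqrt{nk}$, and set
\begin{equation}\label{eq:par}
\lambda:=15\sqrt{n\ell},\quad\rho:=10\sqrt{nk},\quad\mu:=\frac{K\varepsilon^2}{12k^2},\quad
T:=\frac{240\lambda+\rho}{\mu},\quad\bar T:=200(1+\ell+k)T .
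\end{equation}

\paragraph*{Queries}
A query is a pair $(F,t)$. Here $t\ge0$ is its cost, and $F$ is either $F_0$ or a vector $F_ja$ with $j\ge1$ and $\|a\|=1$. Its \emph{ideal answer} is $\sqrt t\,\Delta F+G$, with a fresh standard Gaussian $G$. We write $\textsc{Listen}$ for $(F_0,T)$. We write $\textsc{Probe}(j,a)$ for $(F_ja/\|a\|,\|a\|^2)$, using any unit vector when $a=0$.

On the plant, $\textsc{Listen}$ uses zero input. For $F=F_ja$ with a unit vector $a=(a',a'')$, we apply
\[
u_s=\sqrt{\bar u}\,(a'\cos\varphi_s+a''\sin\varphi_s),
\]
so that $\|u_s\|^2\le\bar u$. The \emph{sinusoidal} implementation uses $\varphi_s=\omega_js$ and sets $\chi:=2$. The \emph{centered} implementation uses independent uniform phases and sets $\chi:=4h$. The settling time $h$ is the least positive integer with $\sqrt{\bar u}\sum_{s\ge h}\|A^sB\|\le1$.

The query lasts $N:=\max\{\lceil4\chi t\rceil,N_0\}$ steps, starting from the current state. Let $\widehat\Sigma$ be the average of $x_sx_s^\top$ over these steps. Let $\Sigma\succeq I$ be its long-run limit under the nominal model. Put $v_s:=\sqrt t\,F^\top\Sigma^{-1}x_s/N$, but replace $v_s$ by zero from the first step at which the running sum would violate $\sum v_sv_s^\top\preceq I/2$. The answer is
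\begin{equation}\label{eq:answer}
\sum_s(x_{s+1}-Ax_s-Bu_s)v_s^\top+G'\Big(\tfrac12I-\sum_sv_sv_s^\top\Big)^{1/2}+\tfrac1{\sqrt2}G'',
\end{equation}
where the algorithm draws standard Gaussian $G'$ and $G''$. The query is \emph{flagged} if $\|\widehat\Sigma-\Sigma\|>\eta$. The constants $\eta\le1/2$ and $N_0$ depend only on $(A,B,\bar u)$ and are fixed in Appendix~\ref{app:upper}.

\begin{algorithm}[t]
\caption{One trial for the nominal matrix $A$}\label{alg:trial}
\begin{algorithmic}[1]
\STATE Throughout, return \textsc{fail} instead of making a query that would bring the total cost above $\bar T$
\STATE $Y\leftarrow\textsc{Listen}$
\FOR{$i=1$ to $r$}
\STATE Draw $\upsilon_i$ uniformly from $(0,1)$, and set $\pi_i\leftarrow\min\{r,1/\upsilon_i\}$
\STATE $y^{(i)}\leftarrow\textsc{Probe}(j_i,\sqrt{T\pi_i}\,a_i)$
\ENDFOR
\IF{the feedback version is used}
\STATE Draw $y_0\sim\calN(0,I)$, and return \textsc{fail} if $\|y_0\|>\rho$
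\FOR{$i=0$ to $k-1$}
\STATE $Y_i\leftarrow\textsc{Listen}$, and draw $g_i\sim\calN(0,I)$
\STATE $\zeta_i\leftarrow\big(Y_i^\top y_i+(\rho^2-\|y_i\|^2)^{1/2}g_i\big)/\rho$
\STATE $y_{i+1}\leftarrow\sum_{j:\,c_j>0}c_j\,\textsc{Probe}(j,\sqrt T M_j\zeta_i/c_j)$, and return \textsc{fail} if $\|y_{i+1}\|>\rho$
\ENDFOR
\ENDIF
\STATE Return \textsc{pass} if no query was flagged, $\|Y\|_\F\le10n$, $\tr(YPY^\top)\le n\tr P+\lambda$, and $\max_i\|y^{(i)}\|^2\le n+\lambda$. Otherwise return \textsc{fail}
\end{algorithmic}
\end{algorithm}

\paragraph*{Certification algorithm}
Repeat Algorithm~\ref{alg:trial} along one trajectory. Stop and return $A$ once the passes outnumber the failures by at least $\log_3(2/\delta)$. Also stop, and return the least-squares estimate, as soon as $V_t^x:=\sum_{s<t}x_sx_s^\top$ satisfies
\begin{equation}\label{eq:ls}
\lambda_{\min}(V^x_t)\ge1+\frac{2n}{\varepsilon^2}\Big(\log\det(I+V_t^x)+2\log\frac{2n}\delta\Big).
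\end{equation}
The second rule serves only to ensure termination when the nominal model is wrong. \fin

\begin{theorem}[Sample complexity upper bound]\label{thm:upper}
Let $A$ be stable and $\delta\le1/10$. Every version of the algorithm is $(\varepsilon,\delta)$-correct and satisfies $\|u_t\|^2\le\bar u$. There is $\varepsilon_0=\varepsilon_0(A,B,\bar u)>0$ such that, for $\varepsilon\le\varepsilon_0$,
\[
\bbE_A[\tau]\le\frac{C\chi\,\ell^{7/2}\sqrt n}{\varepsilon^2K}\log\frac1\delta .
\]
Here $K=\Kfb$ for the feedback version and $K=\Kol$ for the open-loop version. Also $\chi=2$ for sinusoidal inputs and $\chi=4h$ for centered inputs. \fin
\end{theorem}

For small $\varepsilon$, Theorems~\ref{thm:lower} and \ref{thm:upper} thus determine $\tau_{\rm fb}(A)$ and $\tau_{\rm ol}(A)$ within a factor $C\ell^5\log(1/\delta)$. This factor does not depend on $A$, $B$, $\bar u$ or $\varepsilon$.

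\subsection{Proof Sketch of Theorem~\ref{thm:upper}}
The main step is the analysis of one trial with ideal answers.

\begin{proposition}[Ideal trial]\label{prop:ideal}
Suppose that all answers are ideal and none is flagged. Algorithm~\ref{alg:trial} fails with probability at most $0.06$ if $\Delta=0$. It passes with probability at most $0.07$ if $\|\Delta\|\ge\varepsilon$. \fin
\end{proposition}

Multiply the first line of \eqref{eq:dual} by $\Delta$ on the left and by $\Delta^\top$ on the right. If the first or second term is large, then $Y$ or some $y^{(i)}$ reveals the error. Otherwise the third term is large, and the sequence $y_i$ is a noisy power iteration for
\begin{equation}\label{eq:calA}
\mathcal A:=\Delta\sum_jF_jM_jF_0\,\Delta^\top .
\end{equation}
This matrix need not be symmetric, so a large norm does not imply a large spectral radius. However, \eqref{eq:dual} also bounds $\sym\mathcal A$ from below, and this forces transient growth. The following lemma is an inequality of Landau--Kolmogorov type (cf.\ \cite{KR}).

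\begin{lemma}[Transient growth]\label{lem:growth}
Let $k\ge2$. If $\sym X\succeq-I$ and $\|X\|\ge11k^2$, then $\|X^k\|\ge k!$. \fin
\end{lemma}

Both results are proved in Appendix~\ref{app:ideal}. Appendix~\ref{app:upper} shows that the answers \eqref{eq:answer} are close enough to ideal ones, and then analyzes the stopping rule.

\section{An Example and the Value of Feedback}\label{sec:example}

Let $A=0$, $B=I$ and $1\le\bar u\le n$. Then $F_0=I$, $F_jF_j^\top=\bar uI$ and $h=1$. Hence $\alpha=\|W\|_\F$, $\beta=\bar u\|W\|$ and $\gamma=\sqrt{\bar u}\|W\|_\F$. All three are minimized at $W=I/n$, so
\[
\Kol=\max\{n^{-1/2},\bar u/n\},\qquad\Kfb=\sqrt{\bar u/n}.
\]
Jensen's inequality gives $\|\Sigma_U^{-1}\|_\F\ge\sqrt n/2$ whenever $\tr U\le\bar u$. For fixed $\delta\le 1/10$ and small $\varepsilon$, the optimal values of $\varepsilon^2\bbE_A[\tau]$ are therefore as follows, up to constants and logarithmic factors.
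\begin{center}
\begin{tabular}{lccc}
\toprule
Excitation&$1\le\bar u\le n$&$\bar u=\sqrt n$&$\bar u=n$\\
\midrule
i.i.d.\ Gaussian, any covariance (lower bound)&$n$&$n$&$n$\\
open-loop&$\min\{n,n^{3/2}/\bar u\}$&$n$&$n^{1/2}$\\
feedback, centered or not&$n/\sqrt{\bar u}$&$n^{3/4}$&$n^{1/2}$\\
\bottomrule
\end{tabular}
\end{center}
Under any policy, $\bbE_A[x_{t+1}x_{t+1}^\top]=I+\bbE_A[u_tu_t^\top]$. The smallest eigenvalue of the time average of this matrix lies between $1$ and $1+\bar u/n\le2$. It explains none of the differences in the table.

\begin{corollary}[Value of feedback]\label{cor:gap}
For every stable $A$, every $B$ and every $\bar u\ge0$,
\[
\Kol\le\Kfb\le\min\{n,2m\}^{1/4}\Kol .
\]
Consequently, for $\delta\le1/10$ and sufficiently small $\varepsilon$, the ratio $\tau_{\rm ol}(A)/\tau_{\rm fb}(A)$ is at most $C\min\{n,m\}^{1/4}\ell^5\log(1/\delta)$. For $A=0$, $B=I$ and $\bar u=\sqrt n$, it is at least $cn^{1/4}/(\ell^{7/2}\log(1/\delta))$. \fin
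\end{corollary}

\noindent\emph{Proof.}
The number $\|F_0WF_j\|_\F^2$ is the inner product of $W^{1/2}\Gamma W^{1/2}$ and $W^{1/2}F_jF_j^\top W^{1/2}$. The first matrix has Frobenius norm $\alpha$. The second has spectral norm at most $\beta$ and rank at most $\min\{n,2m\}$. Thus $\gamma^2\le\min\{n,2m\}^{1/2}\alpha\beta$. The rest follows from the two theorems and the example. \hfill$\blacksquare$

\section{Conclusion}

We characterized, up to logarithmic factors, the time needed to certify a stable linear system with standard Gaussian noise at high accuracy and moderate confidence. The governing quantity differs from the smallest eigenvalue of the Gramian, and feedback can improve polynomially on the best open-loop experiment.

Several questions remain. Our bounds differ by a factor $\log(1/\delta)$, so the transition to very small $\delta$ is not resolved. The threshold $\varepsilon_0$ has not been quantified. For centered inputs, a gap equal to the settling time remains. Finally, our bound on the stopping time assumes an exact nominal model, and it would be useful to know how the complexity grows with the nominal error.

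\appendix

\section{Proof of Proposition~\ref{prop:hide}}\label{app:hide}

Condition on the seed. Replace $z_t$ by zero from the first $t$ at which $\sum_{s\le t}z_sz_s^\top$ violates \eqref{eq:H1} or \eqref{eq:H2}. This preserves adaptedness and changes nothing on $\mathcal G$. We may thus assume that both conditions always hold. In particular, $z_t$ is bounded.

Write $w_t=b_{t+1}-b_t$ for a Brownian motion $b$, and put $z_t:=z_{\lfloor t\rfloor}$ for real $t$. Let $S_t:=\int_0^tdb\,z^\top$ and $V_t:=\int_0^tzz^\top ds$. Define $\Lambda_t$ from $(S_t,V_t)$, so that $\Lambda_T=\Lambda$.

\paragraph*{Step 1: A covariance martingale}
In the spirit of stochastic localization \cite{Eld}, let $\Phi$ solve
\[
d\Phi=\Phi\,dX\,\Phi,\qquad\Phi_0=I_{2n},\qquad
X:=\begin{bmatrix}0&S\\S^\top&0\end{bmatrix},\qquad
\Phi=:\begin{bmatrix}L&D\\D^\top&R\end{bmatrix}.
\]
In blocks, this It\^o equation reads
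\begin{equation}\label{eq:sde}
\begin{aligned}
dL&=(L\,db)(Dz)^\top+(Dz)(L\,db)^\top,\\
dD&=(L\,db)(Rz)^\top+(Dz)(D^\top db)^\top,\\
dR&=(D^\top db)(Rz)^\top+(Rz)(D^\top db)^\top .
\end{aligned}
\end{equation}
Put $a:=\theta/p^2$, $\nu_0(t):=\int_0^t\|Dz\|^2ds$, and $\nu_j(t):=\int_0^t\|E_j^\top Rz\|^2ds$ for $j\ge1$. Let $\sigma$ be the minimum of $T$ and the first time at which one of the following holds:
\begin{equation}\label{eq:stop}
\tr\Phi\ge n/\theta,\quad\|L\|_\F^2\ge4n,\quad\max_j\|DE_j\|_\F^2\ge a,\quad\nu_0\ge a,\quad\max_{j\ge1}\nu_j\ge4\kappa^2 .
\end{equation}
Before $\sigma$, the matrix $\Phi$ is bounded as long as it is positive definite. It\^o's formula gives
\begin{equation}\label{eq:logdet}
d\log\det\Phi=\tr(\Phi\,dX)-\psi\,dt,\qquad\psi:=(\tr L)\,z^\top Rz+\|Dz\|^2 .
\end{equation}
The coefficients are bounded, so $\det\Phi$ cannot reach zero. Hence $\Phi$ exists and is bounded and positive definite on $[0,\sigma]$. All stochastic integrals below, stopped at $\sigma$, are martingales.

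\paragraph*{Step 2: Two martingale inequalities}
Let $M$ be a continuous matrix martingale with $M_0=0$. Suppose that its quadratic variation $\langle M\rangle$, summed over the entries, is at most a constant $v$. The Hessian of $\cosh(y\|\cdot\|_\F)$ is at most $y^2\cosh(y\|\cdot\|_\F)I$. Therefore $\cosh(y\|M\|_\F)e^{-y^2\langle M\rangle/2}$ is a supermartingale, as in \cite{Pin}. This gives $\bbP(\|M_\sigma\|_\F\ge x)\le2e^{-x^2/(2v)}$, and so $\bbE\|M_\sigma\|_\F^{2p}\le2\,p!\,(2v)^p\le(2pv)^p$. Since $d^{1/p}\le e$, any $d$ such martingales satisfy
\begin{equation}\label{eq:max}
\big\|\max_j\|M^{(j)}_\sigma\|_\F^2\big\|_{L^p}\le6pv .
\end{equation}

Next, let $Z$ be a bounded matrix martingale stopped at $\sigma$. For $p'\in\{1,p\}$, we claim that
\begin{equation}\label{eq:doob}
\Big\|\int_0^\sigma\|Z_tz_t\|^2dt\Big\|_{L^{p'}}\le p'\,\big\|\max_j\|Z_\sigma E_j\|_\F^2\big\|_{L^{p'}} .
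\end{equation}
Write $\bbE_t$ for conditional expectation at time $t$. Jensen's inequality gives $\|Z_tz_t\|^2\le\bbE_t\|Z_\sigma z_t\|^2$ on $\{t<\sigma\}$. For a bounded random variable $\Upsilon\ge0$, it follows that
\[
\bbE\Big[\Upsilon\int_0^\sigma\|Z_tz_t\|^2dt\Big]\le\bbE\int_0^\sigma(\bbE_t\Upsilon)\|Z_\sigma z_t\|^2dt\le\bbE\Big[\sup_t(\bbE_t\Upsilon)\,\tr(Z_\sigma VZ_\sigma^\top)\Big].
\]
Now use \eqref{eq:H1}. Taking $\Upsilon=1$ proves the case $p'=1$. Duality, H\"older's inequality and Doob's inequality in $L^{p/(p-1)}$ prove the case $p'=p$.

\paragraph*{Step 3: Early stopping is unlikely}
By \eqref{eq:sde} and \eqref{eq:stop}, the quadratic variations up to $\sigma$ satisfy
\[
\langle L\rangle\le16na,\qquad\langle DE_j\rangle\le32n\kappa^2+2a^2,\qquad\langle E_j^\top RE_i\rangle\le16a\kappa^2 .
\]
We bound the probability that each condition in \eqref{eq:stop} holds at time $\sigma$. The first has probability at most $2\theta$, because $\bbE\tr\Phi_\sigma=2n$. The second implies $\|L_\sigma-I\|_\F^2\ge n$, and so has probability at most $16a\le4\theta$. By \eqref{eq:doob} and \eqref{eq:max},
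\begin{equation}\label{eq:D}
\bbE\nu_0(\sigma)\le\bbE\max_j\|D_\sigma E_j\|_\F^2\le6p(32n\kappa^2+2a^2)\le200\theta a .
\end{equation}
The third and fourth conditions thus have probability at most $200\theta$ each.

For the fifth, \eqref{eq:H2} gives $\nu_j(\sigma)\le2\kappa^2+2I_j$, where $I_j:=\int_0^\sigma\|E_j^\top(R-I)z\|^2dt$. Apply \eqref{eq:doob} with $Z=E_j^\top(R-I)$, and then \eqref{eq:max}. This yields
\[
\|I_j\|_{L^p}\le p\cdot6p\cdot16a\kappa^2=96\theta\kappa^2 .
\]
Hence $\bbP(\max_jI_j\ge\kappa^2)\le96e\theta$. Altogether, $\bbP(\sigma<T)\le700\theta$.

\paragraph*{Step 4: A variational bound}
Apply the Gibbs variational inequality with the trial law $\calN(0,\Phi)$ for $(g,\xi)$. By Wick's formula, at time $\sigma$,
\[
\log\Lambda_\sigma\ge\tr(S^\top D)-\tfrac12(\tr L)\tr(VR)-\tr(DVD^\top)-\tfrac12\big(\tr\Phi-2n-\log\det\Phi\big).
\]
By \eqref{eq:sde}, the drift of $\tr(S^\top D)$ is $\psi$. The drift of $(\tr L)\tr(V_tR)$ is
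\[
(\tr L)\,z^\top Rz+4(LDz)^\top DV_tRz .
\]
Take expectations and use \eqref{eq:logdet}. The terms $(\tr L)z^\top Rz$ cancel, leaving
\[
\bbE\log\Lambda_\sigma\ge\tfrac12\bbE\nu_0(\sigma)-\bbE\tr(D_\sigma V_\sigma D_\sigma^\top)-2\,\bbE\int_0^\sigma(LDz)^\top DV_tRz\,dt .
\]
For $t\le\sigma$, we have $\|L\|\le2\sqrt n$, and \eqref{eq:H1} gives $\|DV_t^{1/2}\|^2\le a$. Applying \eqref{eq:H1} with $Z^\top Z=\int_0^\sigma Rzz^\top R\,dt$ gives
\[
\int_0^\sigma\|V_t^{1/2}Rz\|^2dt\le\max_{j\ge1}\nu_j(\sigma)\le4\kappa^2 .
\]
By the Cauchy--Schwarz inequality and $\nu_0(\sigma)\le a$,
\[
\Big|\int_0^\sigma(LDz)^\top DV_tRz\,dt\Big|\le4a\kappa\sqrt n\le4\theta a .
\]
Together with \eqref{eq:H1} and \eqref{eq:D}, this shows that $-\bbE\log\Lambda_\sigma\le208\theta a\le\theta$.

Finally, $\bbE\Lambda_\sigma\le1$, because $\Lambda_t$ is a mixture of exponential martingales. The function $x-1-\log x$ is nonnegative, and it exceeds $1/6$ for $x\le1/2$. Thus $\bbP(\Lambda_\sigma<1/2)\le6\theta$, and $\bbP(\Lambda_T<1/2)\le706\theta<1/10$. \hfill$\blacksquare$

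\section{Proof of Theorem~\ref{thm:lower}}\label{app:lower}

\begin{lemma}[Frequency grid]\label{lem:grid}
Every real matrix $Z$ with $n$ columns satisfies $\bar u\sup_\omega\|ZH(\omega)\|^2\le8\max_{j\ge1}\|ZF_j\|^2$. \fin
\end{lemma}

\noindent\emph{Proof.}
We use the Bernstein inequality for rational functions \cite{BE}. It states that if $f(\zeta)$ is a polynomial of degree at most $n$ divided by $\prod_i(\zeta-\lambda_i(A))$, then $|f'(e^{{\rm i}\omega})|\le\phi'(\omega)\max_{|\zeta|=1}|f(\zeta)|$.

By conjugate symmetry, $M:=\sup_\omega\|ZH(\omega)\|$ is attained at some $\omega_*\in[0,\pi]$. Choose complex unit vectors $a,b$ such that $f(\zeta):=a^*Z(\zeta I-A)^{-1}Bb$ has modulus $M$ at $e^{{\rm i}\omega_*}$. Some $j$ satisfies $|\phi(\omega_j)-\phi(\omega_*)|\le\pi/8$. For this $j$, we get $\|ZH(\omega_j)\|\ge(1-\pi/8)M\ge M/2$. It remains to note that $\bar u\|ZH(\omega_j)\|^2\le2\|ZF_j\|^2$. \hfill$\blacksquare$

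\medskip
Consider an $(\varepsilon,\delta)$-correct algorithm with $\bbE_A[\tau]<\infty$. Put $T:=\max\{\lceil10\bbE_A[\tau]\rceil,T_0\}$, where $T_0=T_0(A,B,\bar u)$ is fixed below. Put $s:=4000\varepsilon$. For a matrix $W\succeq0$ of unit trace, define
\[
\Delta:=\frac s{\sqrt n}\,g\,\xi^\top W^{1/2},\qquad z_t:=\frac s{\sqrt n}W^{1/2}x_t .
\]
Then $\Delta x_t=g\,\xi^\top z_t$. The variable $\Lambda$ of Proposition~\ref{prop:hide} is therefore the likelihood ratio of the mixture $\bbE_{g,\xi}\bbP_{A+\Delta}$ to $\bbP_A$, for the seed and the data up to time $T$.

We first show, in each of the three cases of the theorem, that there are $W$ and $E_j$ for which, with $\bbP_A$-probability at least $0.8$,
\begin{equation}\label{eq:goal}
\text{\eqref{eq:H1} holds}\quad\text{and}\quad\max_j\tr(E_j^\top VE_j)\le(164\,Ts^2K/n)^2 .
\end{equation}
Here $K$ stands for $\Kfb$, $\Kol$ and $1/\|\Sigma_U^{-1}\|_\F$, respectively.

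\paragraph*{Arbitrary inputs}
Under $\bbP_A$, split $x_t=x_t^w+x_t^u$ into the responses to the noise and to the input. Let $V^x$, $V^w$ and $V^u$ be the corresponding Gram matrices over $t<T$. Then $V^x\preceq2V^w+2V^u$.

By the law of large numbers, we can choose $T_0$ so that $V^w\preceq2T\Gamma$ with probability at least $0.9$. By Markov's inequality, $\sum_{t<T}\|u_t\|^2\le10\bar uT$ with probability at least $0.9$. On the second event, Parseval's identity and Lemma~\ref{lem:grid} give, for every $Z$,
\begin{equation}\label{eq:Vu}
\tr(ZV^uZ^\top)\le80T\max_{j\ge1}\|ZF_j\|^2 .
\end{equation}
On both events, it follows that
\begin{equation}\label{eq:Vx}
\tr(ZV^xZ^\top)\le164\,T\max\Big\{\|ZF_0\|_\F^2,\ \max_{j\ge1}\|ZF_j\|^2\Big\}.
\end{equation}
Let $W$ attain $\Kfb$. Take $E_j:=(164Ts^2/n)^{1/2}W^{1/2}F_j$ for $0\le j\le q$, and $p:=\lceil\ell\rceil$. Then \eqref{eq:Vx} implies \eqref{eq:H1}. For the second part of \eqref{eq:goal}, use \eqref{eq:Vx} with $Z=F_j^\top W$. Each norm on its right side is at most $\Kfb$. For $\|F_j^\top WF_0\|_\F$ and $\|F_0WF_i\|$ this is immediate. For $i,j\ge1$, we have $\|F_j^\top WF_i\|\le\|W^{1/2}F_j\|\,\|W^{1/2}F_i\|\le\beta(W)$.

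\paragraph*{Open-loop inputs}
Let $W$ attain $\Kol$. The matrix $\bar V:=4T\Gamma+2V^u$ now depends only on the seed. On the same two events, $V^x\preceq\bar V$, and \eqref{eq:Vu} gives
\[
\|W^{1/2}\bar VW^{1/2}\|_\F\le4T\alpha(W)+2\tr(WV^u)\le164\,T\Kol .
\]
So \eqref{eq:goal} holds with the single matrix $E_1:=(s^2W^{1/2}\bar VW^{1/2}/n)^{1/2}$, and we take $p:=2$.

\paragraph*{Gaussian inputs}
Put $\bar V:=2T\Sigma_U$. By Chebyshev's inequality, we can enlarge $T_0$ so that $V^x\preceq\bar V$ with probability at least $0.8$, uniformly over $\tr U\le\bar u$. For $W:=\Sigma_U^{-2}/\tr\Sigma_U^{-2}$, we have $\|W^{1/2}\bar VW^{1/2}\|_\F=2TK$. Define $E_1$ and $p$ as in the open-loop case.

\paragraph*{Change of measure}
Suppose that $164Ts^2K\le\theta\sqrt n/p^{3/2}$. Then \eqref{eq:goal} gives $\bbP_A(\mathcal G)\ge0.8$, so $\bbP_A(\Lambda\ge1/2)\ge0.7$ by Proposition~\ref{prop:hide}. The event $\mathcal E:=\{\tau\le T,\ \|\widehat A-A\|\le\varepsilon\}$ has $\bbP_A(\mathcal E)\ge0.8$. Hence
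\[
\bbE_{g,\xi}\bbP_{A+\Delta}(\mathcal E)=\bbE_A[\Lambda\mathbf 1_{\mathcal E}]\ge1/4 .
\]
On the other hand, $\mathcal E$ is an error under $A+\Delta$ whenever $\|\Delta\|>2\varepsilon$. The ratio $\|\Delta\|^2/s^2$ is the product of $\|g\|^2/n$ and $\xi^\top W\xi$. Each factor $X$ is a convex combination of independent $\chi_1^2$ variables, so $\bbE e^{-yX}\le(1+2y)^{-1/2}$. Taking $y=1/(2x)$ gives $\bbP(X\le x)\le\sqrt{ex}$. It follows that $\bbP(\|\Delta\|\le2\varepsilon)\le2\sqrt{e/2000}<0.1$. The mixture therefore gives $\mathcal E$ probability at most $\delta+0.1<1/4$, a contradiction.

We conclude that $T>\theta\sqrt n/(164\,p^{3/2}s^2K)$. For small $\varepsilon$, this bound exceeds $\max\{T_0,2\}$. Then $T=\lceil10\bbE_A[\tau]\rceil\le20\bbE_A[\tau]$, which proves all three claims. \hfill$\blacksquare$

\section{Proof of Lemma~\ref{lem:growth} and Proposition~\ref{prop:ideal}}\label{app:ideal}

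\paragraph*{Proof of Lemma~\ref{lem:growth}}
The hypothesis $\sym X\succeq-I$ gives $\|e^{-sX}\|\le e$ for $s\in[0,1]$. Let $\Pi(s)$ be the Taylor polynomial of $e^{-sX}$ of degree $k-1$. The integral form of the remainder shows that $\|\Pi(s)\|\le e(1+\|X^k\|/k!)$ on $[0,1]$. Apply Markov's polynomial inequality to $a^\top\Pi(s)b$, for unit vectors $a$ and $b$. It yields
\[
11k^2\le\|X\|=\|\Pi'(0)\|\le2ek^2\big(1+\|X^k\|/k!\big).
\]
Since $11>4e$, the claim follows. \hfill$\blacksquare$

\paragraph*{Proof of Proposition~\ref{prop:ideal}}
We analyze the trial without its cost limit, which can only turn a pass into a failure. Put
\[
s_1:=\tr(\Delta F_0PF_0\Delta^\top),\qquad b_i:=\|\Delta F_{j_i}a_i\|^2,\qquad s_2:=\sum_ib_i .
\]
The statistic $\tr(YPY^\top)-n\tr P$ has mean $\vartheta=Ts_1$. Given $\pi_i$, the statistic $\|y^{(i)}\|^2-n$ has mean $\vartheta=T\pi_ib_i$. In both cases the variance is at most $2n+4\vartheta$. By Chebyshev's inequality, if $\vartheta\ge20\lambda$, then the statistic is at most $\lambda$ with probability at most $0.02$.

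\emph{The case $\Delta=0$.}
Each of the two checks on $Y$ fails with probability at most $0.01$, by the Markov and Chebyshev inequalities. For the $y^{(i)}$, use $\bbP(\chi_n^2\ge n+2\sqrt{nx}+2x)\le e^{-x}$ from \cite{LM}, with $x=3\ell\ge\log(100r)$. Since $2\sqrt{3n\ell}+6\ell\le\lambda$, their check fails with probability at most $0.01$. Some $\|y_i\|$ exceeds $\rho$ with probability at most $(k+1)n/\rho^2\le0.02$.

It remains to account for the cost limit. We have $\bbE\pi_i=1+\log r\le1+2\ell$, and each $\zeta_i$ is standard Gaussian. The expected total cost is thus at most $T+(1+2\ell)T+2kT=\bar T/100$. The limit adds at most $0.01$ to the failure probability, for a total of $0.06$.

In the remaining cases, $\|\Delta\|\ge\varepsilon$.

\emph{The case $s_1\ge\mu/2$.}
Here $Ts_1\ge20\lambda$, so the trial passes with probability at most $0.02$.

\emph{The case $s_2\ge\mu/2$.}
We use the precision sampling argument of \cite{AKO}. The indices with $b_i\ge s_2/(2r)$ carry at least half of $s_2$. For each of them, $\bbP(\pi_ib_i\ge s_2/6)=\min\{1,6b_i/s_2\}$. With probability at least $1-e^{-3}$, some index therefore has $T\pi_ib_i\ge T\mu/12\ge20\lambda$. The trial passes with probability at most $e^{-3}+0.02\le0.07$.

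\emph{The case $s_1+s_2<\mu$.}
By \eqref{eq:dual}, the matrix \eqref{eq:calA} satisfies $\sym\mathcal A\succeq K\Delta\Delta^\top-\mu I$. Thus $\sym(\mathcal A/\mu)\succeq-I$ and $\|\mathcal A/\mu\|\ge12k^2-1$. This cannot occur in the open-loop version, where $\mathcal A=0$. In the feedback version, Lemma~\ref{lem:growth} and $T\mu\ge\rho$ give
\[
\|(T\mathcal A/\rho)^k\|\ge k!\ge100\rho .
\]
While $\|y_i\|\le\rho$, the conditional law of $\zeta_i$ is $\calN(\sqrt TF_0\Delta^\top y_i/\rho,I)$. Consequently,
\[
y_{i+1}=(T\mathcal A/\rho)\,y_i+e_i ,
\]
where $e_i$ is centered Gaussian, has a fixed covariance, and is independent of the past. Continue this linear recursion after a failure. Then $y_k$ is centered Gaussian. The contribution of $y_0$ alone gives it standard deviation at least $100\rho$ in some direction. A pass requires $\|y_k\|\le\rho$, which has probability at most $0.01$. \hfill$\blacksquare$

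\section{Proof of Theorem~\ref{thm:upper}}\label{app:upper}

A trial makes at least one and at most $Q:=1+r+k(q+1)$ queries. Set
\[
\eta:=\Big(400\,nQ\sqrt{\bar T/T}\,\max_{0\le j\le q}\|F_j\|_\F\Big)^{-1}.
\]
By \eqref{eq:par}, $\eta$ does not depend on $\varepsilon$ or $\delta$. In the open-loop version, the queries and their lengths depend only on the $\pi_i$, so the inputs depend only on the seed.

\paragraph*{Step 1: Every query satisfies $FF^\top\preceq\chi\Sigma$}
For $\textsc{Listen}$, we have $FF^\top=\Gamma=\Sigma$. Otherwise $F=\sqrt{\bar u}\operatorname{Re}[H(\omega_j)(a'-{\rm i}a'')]$. Under the sinusoidal input, the nominal steady-state response is $F\cos\omega_js+F'\sin\omega_js$ for some vector $F'$. Hence $\Sigma=\Gamma+(FF^\top+F'F'^\top)/2$, and the claim holds with $\chi=2$.

Under the centered input, $\Sigma=\Sigma_U$ with $U=\bar u(a'a'^\top+a''a''^\top)/2$. Expand $H(\omega)=\sum_{s\ge0}e^{-{\rm i}\omega(s+1)}A^sB$ and split the sum at $s=h$. For every vector $z$, this gives
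\[
|z^\top F|\le\sqrt{2h\,z^\top(\Sigma-\Gamma)z}+\|z\| .
\]
Since $\Gamma\succeq I$, we obtain $(z^\top F)^2\le4h\,z^\top\Sigma z$.

\paragraph*{Step 2: The law of an answer}
Under $A+\Delta$, the residual in \eqref{eq:answer} equals $\Delta x_s+w_s$. Put
\[
\widetilde G:=\sum_sw_sv_s^\top+G'\Big(\tfrac12I-\sum_sv_sv_s^\top\Big)^{1/2}.
\]
For each matrix $\Theta$, the process $\exp\sum_s({\rm i}\,w_s^\top\Theta v_s+\|\Theta v_s\|^2/2)$ is a bounded martingale. Integrating first over $G'$ therefore gives $\bbE e^{{\rm i}\tr(\Theta^\top\widetilde G)}=e^{-\|\Theta\|_\F^2/4}$, conditionally on the past before the query. Thus $G:=\widetilde G+G''/\sqrt2$ is standard Gaussian and independent of that past. In particular, the answers are exactly ideal when $\Delta=0$.

If the query is not flagged, then $\widehat\Sigma\preceq2\Sigma$ and $\|\widehat\Sigma\Sigma^{-1}-I\|\le\eta$. By Step~1, the untruncated weights satisfy $\sum v_sv_s^\top\preceq(2t\chi/N)I\preceq I/2$. No truncation occurs, and the answer is
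\begin{equation}\label{eq:real}
\sqrt t\,\Delta\widehat\Sigma\Sigma^{-1}F+G .
\end{equation}

\paragraph*{Step 3: A wrong model rarely passes}
Let $\|\Delta\|>\varepsilon$. We show that a trial passes with probability at most $1/4$, whatever its past.

Suppose first that $\sqrt T\|\Delta\|>40n$. If the first query is not flagged, the smallest singular value of $\widehat\Sigma\Gamma^{-1}F_0$ is at least $1/2$. By \eqref{eq:real}, $\|Y\|_\F>20n-\|G\|_\F$. A pass then requires $\|G\|_\F>10n$, which has probability at most $0.01$.

Suppose next that $\sqrt T\|\Delta\|\le40n$. Consider a modified trial that ignores flags and replaces each flagged answer by $\sqrt t\Delta F+G$. It passes whenever the real trial passes. Each of its answers equals $\sqrt t\Delta F+\widetilde G+G''/\sqrt2$ plus an error that does not depend on $G''$. By \eqref{eq:real}, this error has Frobenius norm at most
\[
\sqrt{\bar T}\,\|\Delta\|\,\eta\,\|F\|_\F\le0.1/Q .
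\]
Shifting $G''/\sqrt2$ by a fixed matrix changes its law, in total variation, by at most the Frobenius norm of the shift. Hence the conditional law of each answer is within $0.1/Q$ of the ideal law. By Proposition~\ref{prop:ideal}, the trial passes with probability at most $0.07+0.1<1/4$.

\paragraph*{Step 4: Correctness}
Let $Z_i$ be the number of passes minus the number of failures after $i$ trials. Returning $A$ is an error only if $\|\Delta\|>\varepsilon$. In that case, Step~3 shows that $3^{Z_i}$ is a supermartingale. It reaches $2/\delta$ with probability at most $\delta/2$.

For the second stopping rule, apply \cite[Theorem~1]{APS} to each row $\varsigma^\top$ of $\sum_{s<t}w_sx_s^\top$. With probability at least $1-\delta/2$, for all rows and all $t$,
\[
\varsigma^\top(I+V_t^x)^{-1}\varsigma\le\log\det(I+V_t^x)+2\log(2n/\delta).
\]
Under \eqref{eq:ls}, we have $(V_t^x)^{-1}\preceq2(I+V_t^x)^{-1}$. On this event, the least-squares error is therefore at most $\varepsilon$.

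If the true matrix is stable, the bounded inputs give $\tr V_t^x=O(t)$ almost surely. Each $x_{s+1}$ is $w_s$ plus a vector that is known before $w_s$. By the martingale strong law, the cross terms in $V_t^x$ are $o(t)$, so $\liminf\lambda_{\min}(V_t^x)/t\ge1$. Thus \eqref{eq:ls} eventually holds.

\paragraph*{Step 5: The stopping time when $\Delta=0$}
Put $b:=\tr\Gamma+2\bar u(\sum_{s\ge0}\|A^sB\|)^2$. Take $N_0$ so large that $\|A^N\|\le1/2$ for all $N\ge N_0$. A query started at a state $x$ then ends at a state with second moment at most $\|x\|^2/2+b$. Hence, in a trial started at $x$, the state after each query and the final state have second moment at most $\|x\|^2/2+Qb$.

A query started at $x$ also satisfies
\[
\bbE\|\widehat\Sigma-\Sigma\|\le C_1N^{-1/2}(1+\|x\|^2),\qquad C_1=C_1(A,B,\bar u).
\]
Indeed, the terms containing the transient $A^sx$ contribute $O((1+\|x\|^2)/N)$ in mean. For the response from zero, the entries of $x_sx_s^\top$ have bounded variances and geometrically decaying covariances. Their means average to $\Sigma+O(1/N)$, because $\omega_j\notin\{0,\pi\}$. These bounds are uniform over unit vectors $a$ and the finitely many $j$.

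Put $\iota:=QC_1/(\eta\sqrt{N_0})$, and enlarge $N_0$ until $\iota(1+3Qb)\le0.1$. By Markov's inequality, Step~2 and Proposition~\ref{prop:ideal}, a trial started at $x$ fails with probability at most $0.06+\iota(1+Qb+\|x\|^2)$.

Let $X_i$ be the state after $i$ trials. The process $Z_i-4\iota\|X_i\|^2$ starts at zero. By the bounds above, its conditional drift is at least $0.88-2\iota(1+3Qb)\ge1/2$. It is at most $\lceil\log_3(2/\delta)\rceil$ up to the trial at which the first stopping rule applies. Optional stopping bounds the expected number of trials by $2\lceil\log_3(2/\delta)\rceil$. Each trial lasts at most $4\chi\bar T+Q(N_0+1)$ steps, so
\[
\bbE_A[\tau]\le2\lceil\log_3(2/\delta)\rceil\big(4\chi\bar T+Q(N_0+1)\big).
\]
By \eqref{eq:par}, $\bar T\le C\ell^{7/2}\sqrt n/(\varepsilon^2K)$. The term $Q(N_0+1)$ does not depend on $\varepsilon$ or $\delta$, so it is at most $\bar T$ for small $\varepsilon$. This completes the proof. \hfill$\blacksquare$

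\end{document}
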